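# An EWMA Test Is Uniformly Near-Minimax for Geometrically Growing Dynamic Anomalies in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Quickest detection of an anomaly that moves freely among $L$ identical sensors while it multiplies is considered. The pre- and post-change densities are known, their likelihood ratio has a finite fourth moment, and the anomaly evolves independently of the noise. In each step, its size is multiplied by at most a known factor $r>1$ and then increased by at most $m$. It is shown that one exponentially weighted moving average (EWMA) test, which uses neither $m$ nor the final size, nearly minimizes the worst-case probability that the anomaly reaches size $n$ undetected, simultaneously for all $n$. For large $L$ and a mean time to false alarm $\gamma$ with $\log(L\gamma)\le L^{1/4}$, the additive error is $O\big(\log L\,(m\log^2(L\gamma)/\sqrt L+1/\gamma)\big)$. The same test minimizes the worst-path Lorden delay up to an explicit additive error when the anomaly grows at rate $r$, deterministically or by branching, to a large enough final size. For bounded $m$ and $\gamma$ a power of $L$, all these errors are negative powers of $L$. Finally, in an idealized Gaussian model whose signal has been growing since the infinite past, the EWMA is exactly optimal for the stationary criterion, at every false alarm level and for every delay cost.

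## 1. Introduction

In quickest change detection (QCD), detection delay is traded against the frequency of false alarms. For a change between two known distributions, the CuSum test is exactly optimal under Lorden's minimax criterion [2, 3]. The Shiryaev–Roberts test is exactly optimal under the stationary criterion [4, 5], and the Shewhart test is exactly optimal for immediate detection [6]. The fourth classical procedure, the EWMA chart [7], is less efficient for a step change [8] and is usually justified as an approximation [9]. We know of no earlier exact optimality theorem for it.

Work on sensor networks has mostly treated changes that persist at the affected sensors; see [10, 11] for large networks. Rovatsos, Veeravalli, Towsley and Swami [1] let the anomaly move and grow, and measured delay along its worst path. Building on [12], they obtained a test that is first-order optimal as $\gamma\to\infty$ in a fixed network, when the initial and final sizes are known. They expected poor knowledge of these sizes to be costly in large networks. An exact solution is known for a moving anomaly of constant, known size in a homogeneous network [13]. For non-stationary changes, including exponential growth, a window-limited CuSum test is first-order optimal [14].

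In this work we study a large network and an anomaly that starts small and multiplies. We assume knowledge of the growth factor $r$, which [1] does not, but no knowledge of either size. The problem then has a much sharper answer than first-order optimality:

- One scalar recursion nearly minimizes the worst-case probability of missing the anomaly by every deadline at once. It therefore nearly minimizes the worst-path delay as well. For a bounded initial size and $\gamma$ a power of $L$, the errors are smaller than every power of $1/\log\gamma$ (Theorems 2 and 3).
- Over a wide range of $\gamma$, the size at which detection becomes possible is $\sqrt{2(1-r^{-2})L\log\gamma}/\chi$, where $\chi^2$ is the chi-square divergence between the sensor densities (Theorem 4). The test of [1], with its prescribed tuning, needs a size of order $L$ (Proposition 1).
- In an idealized Gaussian version of the problem, the EWMA is exactly optimal for the stationary criterion (Theorem 1).

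The reason is as follows. When the anomaly relocates at random, only a sum of scores over the network is informative. When it grows geometrically, delaying its onset only rescales the signal. The unknown changepoint thus becomes the parameter of a family with a monotone likelihood ratio in the EWMA.

Several ingredients come from earlier work. Averaging over paths is from [1], and averaging over changepoints is as in [4, 5]. That the EWMA is the score statistic for an exponential signal is known from cumulative score charts [15]. Lemma 2 is a relative of the optimality of likelihood ratio boundaries in group sequential testing [16], and its proof uses a dual chain in the sense of [17]. The first step in the proof of Lemma 3 adapts an argument of Han and Niles-Weed [18]. The lower bound in Theorem 4 follows the change of measure argument of Lai [19].

## 2. Problem Model

Let $\mathbf X[k]=(X_1[k],\dots,X_L[k])$ be the observations at time $k\ge1$. Given the affected sensors, all observations are independent, with density $f$ at an affected sensor and $g$ elsewhere. We assume $f\ll g$, $f\ne g$, and

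$$u\triangleq f/g-1,\qquad \mathbb E_g[u^4]<\infty .$$

Write $\chi^2\triangleq\mathbb E_g[u^2]$. The Gaussian mean shift used in [1] satisfies these assumptions.

Let $\nu\ge0$ be the last time before the anomaly appears. At *age* $j\ge1$, that is, at time $\nu+j$, it affects $m_j\ge1$ sensors. We call $\mathbf m=(m_j)$ the *growth curve* and set $m_0=0$. The *trajectory* $\mathbf S$ specifies the affected set for each time and each size, with no restriction on movement. The model of [1] corresponds to nondecreasing curves, since its phases may have duration zero.

Stopping times may be randomized, and $\mathcal F_k$ includes the coins used up to time $k$. Let $\mathbb P_\infty$ be the law without an anomaly, and let $\mathcal C_\gamma=\{\tau\ge1:\mathbb E_\infty\tau\ge\gamma\}$. The worst-path delay of [1] and the worst-path probability of a miss by age $k$ are

$$\mathrm{WADD}_{\mathbf m}(\tau)=\sup_{\mathbf S,\nu}\ \operatorname{ess\,sup}\ \mathbb E^{\mathbf S}_\nu[(\tau-\nu)^+\mid\mathcal F_\nu],$$

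$$Q_k(\tau;\mathbf m)=\sup_{\mathbf S,\nu}\ \operatorname{ess\,sup}\ \mathbb P^{\mathbf S}_\nu(\tau>\nu+k\mid\mathcal F_\nu).$$

If $\mathbf m$ is random, it is independent of the noise and the coins, and the expectation in $\mathrm{WADD}_{\mathbf m}$ also averages over it. Truncating $\tau$ increases neither metric, so it suffices to compete against stopping times with $\gamma\le\mathbb E_\infty\tau<\infty$.

The growth curve itself may be unknown. Let $\mathcal G(r,m)$ be the class of curves with $m_j\le r\,m_{j-1}+m$ for all $j\ge1$. For $n\le L$, define the *breakout probability*

$$R_n(\tau)=\sup Q_k(\tau;\mathbf m).$$

The supremum is over curves in $\mathcal G(r,m)$ that reach size $n$, and $k$ is the first age with $m_k\ge n$.

As in [1], we also use the model in which the affected set is redrawn uniformly at each time. Let $\overline p_m$ be the resulting density of one sample with $m$ affected sensors, so that $\overline p_0$ is the pre-change density. Let $\overline{\mathbb P}_\nu$ be the resulting law. The stationary miss probability is

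$$\overline Q_k(\tau;\mathbf m)=\frac1{\mathbb E_\infty\tau}\sum_{\nu\ge0}\overline{\mathbb P}_\nu(\tau>\nu+k).$$

## 3. Network EWMA Algorithm

Fix $r>1$, and set

$$a=1/r,\qquad \Gamma=\log(L\gamma),\qquad K=\sqrt{L/\Gamma},\qquad B=\Gamma/(1-a).$$

Let $h=\min\{u,K\}$, and define the network score

$$Z^\circ[k]=\frac1{\chi\sqrt L}\sum_{\ell=1}^L\big(h(X_\ell[k])-\mathbb E_g h\big).$$

Let $Z[k]$ be $Z^\circ[k]$ clipped to $[-\Gamma,\Gamma]$. The test statistic is

$$Y[k]=aY[k-1]+Z[k],\qquad Y[0]=-B, \tag{1}$$

and it always lies in $[-B,B]$. The stopping time $\tau_E$ is the first $k\ge1$ with $Y[k]>b$. If $Y[k]=b$, an independent coin decides whether to stop. The threshold and the bias of the coin are chosen so that $\mathbb E_\infty\tau_E=\gamma$; Lemma 4 shows that this is possible. The test stores one number and depends only on $f,g,r,L,\gamma$.

**Standing assumptions.** In all statements about the network, $L\ge L_0$, $\gamma>1$ and $\Gamma\le L^{1/4}$. The number $L_0$ and the constants $C,C_1,C_2$ depend only on $f,g,r$, and $C$ may change from line to line. We write

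$$\beta(m)=m\chi/\sqrt L,\qquad n_0=\lceil C_2\sqrt{L\Gamma}\rceil,$$

where $C_2$ is fixed in Lemma 4.

## 4. Main Results

We first bound the worst-path metrics by their stationary counterparts.

**Lemma 1.** *If $\mathbb E_\infty\tau<\infty$, then $Q_k(\tau;\mathbf m)\ge\overline Q_k(\tau;\mathbf m)$. Moreover, $\mathrm{WADD}_{\mathbf m}(\tau)\ge\mathbb E\sum_{k\ge0}\overline Q_k(\tau;\mathbf m)$, where $\mathbb E$ averages over $\mathbf m$ if it is random.*

*Proof.* For all $\mathbf S$ and $\nu$, we have $\mathbb P^{\mathbf S}_\nu(\tau>\nu+k)\le Q_k(\tau;\mathbf m)\,\mathbb P_\infty(\tau>\nu)$. Average over $\mathbf S$ and sum over $\nu$. The delay is treated in the same way. ∎

The next lemma is the source of uniform optimality. It says that a threshold rule has the stochastically smallest normalized occupation measure.

**Lemma 2.** *Let $0<a<1$ and $Y_t=aY_{t-1}+Z_t$ for $t\ge1$. Assume that $(Y_t)_{t\ge0}$ is adapted to $(\mathcal F_t)$, and that the $Z_t$ are identically distributed with $Z_{t}$ independent of $\mathcal F_{t-1}$. Let $\tau^*\ge0$ be a stopping time with mean $\gamma\in(0,\infty)$, such that $Y_t\le b$ for $t<\tau^*$ and $Y_{\tau^*}\ge b$. Assume $\mathbb P(Z_1>(1-a)b)>0$.*

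*Then for every stopping time $\tau\ge0$ with $\gamma\le\mathbb E\tau<\infty$ and every nondecreasing $\varphi\ge0$,*

$$\frac1{\gamma}\,\mathbb E\sum_{t=0}^{\tau^*-1}\varphi(Y_t)\le\frac1{\mathbb E\tau}\,\mathbb E\sum_{t=0}^{\tau-1}\varphi(Y_t).$$

*Proof.* Define

$$F(y)=\frac{\gamma}{\mathbb E\tau}\sum_{t\ge0}\mathbb P(\tau>t,\ Y_t\le y),$$

and define $F^*$ in the same way from $\tau^*$. Both are distribution functions of measures of mass $\gamma$, so it suffices to prove $F\le F^*$. Since $\{\tau>t+1\}\subset\{\tau>t\}$,

$$F(y)\le\mathbb P(Y_0\le y)+\mathbb E\,F\big((y-Z_1)/a\big).$$

For $y<b$, the function $F^*$ satisfies this with equality, because $\tau^*$ never stops below $b$. For $y\ge b$, we have $F^*(y)=\gamma\ge F(y)$. Hence $\Delta=(F-F^*)^+$ vanishes on $[b,\infty)$ and satisfies

$$\Delta(y)\le\mathbb E\,\Delta\big((y-Z_1)/a\big)\quad\text{for all }y.$$

Iterating gives $\Delta(y)\le\mathbb E\Delta(V_n)$, where $V_0=y$ and $V_n=(V_{n-1}-Z_n)/a$.

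Suppose that $M=\sup\Delta>0$. Since $\Delta(y)\to0$ as $y\to-\infty$, there is $y_0$ with $\Delta\le M/2$ on $(-\infty,y_0]$. Choose $\eta>0$ such that $\pi=\mathbb P(Z_1\ge(1-a)b+\eta)>0$. If $y<b$ and $Z_1,\dots,Z_n$ are all at least $(1-a)b+\eta$, then $V_n\le b-\eta a^{-n}$. This is below $y_0$ for some $n$ not depending on $y$. Thus $M\le M(1-\pi^n/2)$, a contradiction. ∎

Lemma 2 solves the following idealized problem exactly. Observations $Z[t]$, $t\in\mathbb Z$, are independent Gaussian variables of unit variance. Their mean is $0$ under $\mathbb P_\infty$. Under $\mathbb P_{s,\theta}$ it is $\theta r^{t-s}$, so the signal reaches the level $\theta>0$ at time $s$. Monitoring starts at time $0$, and all past observations are available.

For a cost $c:\mathbb Z\to[0,\infty)$, the stationary risk is

$$J_{\theta,c}(\tau)=\frac1{\mathbb E_\infty\tau}\sum_{s\in\mathbb Z}\mathbb E_{s,\theta}\sum_{t=0}^{\tau-1}c(t-s).$$

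The choice $c(j)=\mathbf 1\{j\ge0\}$ measures delay, and $c(j)=\mathbf 1\{j=0\}$ measures misses at level $\theta$.

**Theorem 1.** *In this Gaussian model, let $Y[t]=\sum_{i\ge0}a^iZ[t-i]$ and $\tau_b=\inf\{t\ge0:Y[t]>b\}$. For any $b\in\mathbb R$, put $\gamma=\mathbb E_\infty\tau_b$. Then $\tau_b$ minimizes $J_{\theta,c}$ among stopping times with $\gamma\le\mathbb E_\infty\tau<\infty$, simultaneously for all $\theta>0$ and all costs $c$.*

Every $\gamma>0$ arises in this way, since $\mathbb E_\infty\tau_b$ is finite and increases continuously from $0$ to $\infty$.

*Proof.* Put $\sigma^2=1/(1-a^2)$. The likelihood ratio of $\mathbb P_{s,\theta}$ to $\mathbb P_\infty$ on $\mathcal F_t$ is $\varphi_{t-s}(Y[t])$, where

$$\varphi_j(y)=\exp\big(\theta r^jy-\theta^2r^{2j}\sigma^2/2\big).$$

By a change of measure, $J_{\theta,c}(\tau)=\mathbb E_\infty\sum_{t<\tau}\varphi(Y[t])/\mathbb E_\infty\tau$ with $\varphi=\sum_jc(j)\varphi_j$. This function is nondecreasing, so Lemma 2 applies. ∎

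In the network, the likelihood ratio is close in $L^1$ to an increasing function of the EWMA. Define

$$\Lambda=\prod_{j=1}^k\frac{\overline p_{m_j}(\mathbf X[j])}{\overline p_0(\mathbf X[j])},\qquad U=\sum_{j=1}^ka^{k-j}Z[j],\qquad U^\circ=\sum_{j=1}^ka^{k-j}Z^\circ[j].$$

**Lemma 3.** *Fix $A>0$. Let $1\le k\le\sqrt L$ and $0\le\theta\le A\sqrt\Gamma$. Suppose that $|\beta(m_j)-\theta a^{k-j}|\le\delta\le1$ for $1\le j\le k$. Put $\varphi(y)=e^{\theta y}/\mathbb E_\infty e^{\theta U^\circ}$. Then*

$$\mathbb E_\infty|\Lambda-\varphi(U^\circ)|+\mathbb E_\infty|\Lambda-\varphi(U)|\le C\big(\sqrt k\,\delta+\Gamma/\sqrt L\big),$$

*where $C$ and $L_0$ may also depend on $A$.*

This lemma and the remaining results are proved in the Appendix. We measure how far a curve is from geometric growth by its *defect*

$$D_k=\max_{1\le j\le k}|m_j-r\,m_{j-1}|,$$

which is at least $m_1\ge1$.

**Theorem 2.** *For every growth curve, every age $k\ge1$ and every $\tau\in\mathcal C_\gamma$,*

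$$Q_k(\tau_E;\mathbf m)\le Q_k(\tau;\mathbf m)+C\varepsilon_k,\qquad \varepsilon_k\triangleq k\Big(\frac{\Gamma^2D_k}{\sqrt L}+\frac1\gamma\Big).$$

*If $\mathbb E_\infty\tau<\infty$, the same holds with $\overline Q_k(\tau;\mathbf m)$ on the right. If $m_k\ge n_0$, then $Q_k(\tau_E;\mathbf m)\le C\varepsilon_k$.*

*Proof sketch.* By Lemma 3, $\overline Q_k(\tau;\mathbf m)$ is close to an occupation average of $\varphi(Y)$, which $\tau_E$ minimizes exactly by Lemma 2. No normal approximation of false alarm probabilities is needed, so the errors are not amplified by $\gamma$. A coupling then shows that $\tau_E$ forgets its state before the anomaly becomes visible. Its worst-case and stationary miss probabilities therefore nearly agree. ∎

**Theorem 3.** *Let $m\ge1$ and $\varepsilon=m\Gamma^2/\sqrt L+1/\gamma$. The single test $\tau_E$ has the following properties.*

*i) (Worst-case growth.) Over the class $\mathcal G(r,m)$, for every $n\le L$,*

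$$R_n(\tau_E)\le\inf_{\tau\in\mathcal C_\gamma}R_n(\tau)+C\varepsilon\log L .$$

*ii) (Geometric growth.) If $m_j=\min\{n,\lfloor mr^{j-1}\rfloor\}$ with $rn_0\le n\le L$, then*

$$\mathrm{WADD}_{\mathbf m}(\tau_E)\le\inf_{\tau\in\mathcal C_\gamma}\mathrm{WADD}_{\mathbf m}(\tau)+C\varepsilon\log^2L .$$

*iii) (Branching growth.) Let $(G_j)$ be a Galton–Watson process with $G_1=m$, whose offspring number $\xi\ge1$ has mean $r$ and finite variance. If $m_j=\min\{n,G_j\}$ with $rn_0\le n\le L$, then the bound in ii) holds with $\varepsilon+\Gamma^3L^{-1/4}$ in place of $\varepsilon$. Here $C$ also depends on the law of $\xi$.*

Finally, we locate the size at which detection becomes possible.

**Theorem 4.** *Fix $m$ and $\eta\in(0,1)$. Let $L\to\infty$ with $\log\gamma/\log\log L\to\infty$ and $\Gamma\le L^{1/5}$, and put*

$$n^*=\chi^{-1}\sqrt{2(1-r^{-2})L\log\gamma}.$$

*Then $\inf_{\tau\in\mathcal C_\gamma}R_n(\tau)\to1$ for $n=\lfloor(1-\eta)n^*\rfloor$, and $R_n(\tau_E)\to0$ for $n=\lceil(1+\eta)n^*\rceil$.*

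## 5. Comparison and Discussion

For initial size $m$ and final size $n$, the mixture-WD-CuSum test of [1] computes, for $1\le i\le n-m+1$,

$$\Omega^{(i)}[k]=\max_{0\le j\le i}\Big(\Omega^{(j)}[k-1]+\sum_{s=j}^{i-1}\log\rho_s\Big)+\log\frac{\overline p_{m+i-1}(\mathbf X[k])}{\overline p_0(\mathbf X[k])}+\log(1-\rho_i).$$

Here $\rho_0=1$, $\rho_{n-m+1}=0$, $\Omega^{(0)}\equiv0$ and $\Omega^{(i)}[0]=0$. It stops at the first time $\tau_W$ at which some $\Omega^{(i)}$ reaches a threshold $b_W$.

**Proposition 1.** *If $b_W\ge m$ and $\rho_i\le1/e$ for all $i\ge1$, then for every growth curve and every age $k$,*

$$Q_k(\tau_W;\mathbf m)\ge1-C\sum_{j=1}^k\big(m_j/L+L^{-1/2}\big).$$

The tuning in [1], namely $b_W=\log\gamma$ and $\rho_i=1/b_W$, satisfies these conditions once $\log\gamma\ge\max\{m,e\}$. Consider geometric growth from a fixed $m$ to $n=L$, with $\gamma$ a power of $L$. In the worst case, that test misses the anomaly with probability tending to one while its size is $o(L)$, even though it knows $m$ and $n$. Since $\mathrm{WADD}\ge kQ_k$, its delay is at least $(1-o(1))\log_rL$. The delay of $\tau_E$ is at most $(\tfrac12+o(1))\log_rL$, by (5) below.

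Theorem 3 also shows that, for growth at a known rate from a small initial size to a final size of at least $rn_0$, knowledge of $m$ and $n$ has vanishing value as the network grows. The competing tests in that theorem may depend on both.

The results have the following limits. Exact optimality is proved only in the Gaussian model. The network bounds are informative only when $\gamma$ exceeds a power of $\log L$ and $m$ is below $\sqrt L$ by a power of $\Gamma$, and their constants have not been optimized. Part i) of Theorem 3 needs an upper bound on the growth factor, while parts ii) and iii) need its value. Free movement is used only in the lower bounds. Thus $\tau_E$ keeps its performance if movement is restricted, but better tests may then exist. Growth that reacts to the observations is not covered.

## References

[1] G. Rovatsos, V. V. Veeravalli, D. Towsley and A. Swami, "Quickest detection of growing dynamic anomalies in networks," arXiv:1910.09151, 2019.

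[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[3] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

[4] E. A. Feinberg and A. N. Shiryaev, "Quickest detection of drift change for Brownian motion in generalized Bayesian and minimax settings," *Statistics & Decisions*, vol. 24, 2006.

[5] M. Pollak and A. G. Tartakovsky, "On optimality properties of the Shiryaev–Roberts procedure," arXiv:0710.5935, 2007.

[6] G. V. Moustakides, "Multiple optimality properties of the Shewhart test," *Sequential Analysis*, vol. 33, 2014.

[7] S. W. Roberts, "Control chart tests based on geometric moving averages," *Technometrics*, vol. 1, 1959.

[8] M. S. Srivastava and Y. Wu, "Comparison of EWMA, CUSUM and Shiryayev–Roberts procedures for detecting a shift in the mean," *Ann. Statist.*, vol. 21, 1993.

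[9] M. Frisén and C. Sonesson, "Optimal surveillance based on exponentially weighted moving averages," *Sequential Analysis*, vol. 25, 2006.

[10] Y. Xie and D. Siegmund, "Sequential multi-sensor change-point detection," *Ann. Statist.*, vol. 41, 2013.

[11] H. P. Chan, "Optimal sequential detection in multi-stream data," *Ann. Statist.*, vol. 45, 2017.

[12] S. Zou, G. Fellouris and V. V. Veeravalli, "Quickest change detection under transient dynamics: Theory and asymptotic analysis," *IEEE Trans. Inform. Theory*, vol. 65, 2019.

[13] G. Rovatsos, G. V. Moustakides and V. V. Veeravalli, "Quickest detection of moving anomalies in sensor networks," arXiv:2007.14475, 2020.

[14] Y. Liang, A. G. Tartakovsky and V. V. Veeravalli, "Quickest change detection with non-stationary post-change observations," arXiv:2110.01581, 2021.

[15] G. E. P. Box and A. Luceño, *Statistical Control by Monitoring and Feedback Adjustment*, Wiley, 1997.

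[16] A. A. Tsiatis and C. Mehta, "On the inefficiency of the adaptive design for monitoring clinical trials," *Biometrika*, vol. 90, 2003.

[17] D. Siegmund, "The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes," *Ann. Probab.*, vol. 4, 1976.

[18] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[19] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inform. Theory*, vol. 44, 1998.

## 6. Appendix

Let $\mathbb P_{(m)}$ refer to one sample with $m\ge0$ affected sensors, and put $\zeta=\exp(-\Gamma^{3/2}/2)$. Constants may depend on a parameter $A$, which is only ever given values determined by $f,g,r$.

**Lemma 4.** *The following hold.*

*(a) We have $Q_k(\tau_E;\mathbf m)=\mathbb P_0(\tau_E>k)$ for any trajectory, and this is nonincreasing in each $m_j$. Also, $\mathrm{WADD}_{\mathbf m}(\tau_E)=\mathbb E\sum_{k\ge0}Q_k(\tau_E;\mathbf m)$.*

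*(b) We have $\beta(m)/2\le\mathbb E_{(m)}Z^\circ\le\beta(m)$. For $|s|\le A\sqrt\Gamma$,*

$$\log\mathbb E_{(m)}\exp\big(s(Z^\circ-\mathbb E_{(m)}Z^\circ)\big)\le Cs^2.$$

*(c) If $\beta(m)\le A\sqrt\Gamma$, then $\mathbb P_{(m)}(Z\ne Z^\circ)\le\zeta$, and $\mathbb P_{(m)}(Z\in I)\le C(|I|+L^{-1/2})$ for every interval $I$.*

*(d) We have $\mathbb P_\infty(Z=\Gamma)>0$. The calibration $\mathbb E_\infty\tau_E=\gamma$ is possible with $-B\le b\le C_1\sqrt\Gamma<\Gamma$.*

*(e) There is $C_2$ such that $Q_k(\tau_E;\mathbf m)\le(k+1)e^{-\Gamma}$ whenever $a^kB\le1$ and $m_k\ge n_0$.*

*Proof.* (a) The law of $Z$ depends on the affected set only through its size. Since $h$ is a nondecreasing function of $u$ and $\mathbb E_gu=0$,

$$\mathbb P_f(h>t)-\mathbb P_g(h>t)=\mathbb E_g[u\mathbf 1\{h>t\}]\ge0.$$

So $Z$ is stochastically increasing in the size. The recursion (1) is monotone in its inputs, and $-B$ is its lowest state. The claims follow by coupling.

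(b) The mean equals $m\,\mathbb E_g[uh]/(\chi\sqrt L)$. Here $\mathbb E_g[uh]\le\chi^2$, and $\mathbb E_g[uh]\to\chi^2$ as $K\to\infty$. Under both $f$ and $g$, each centered summand of $Z^\circ$ is bounded by $C/\sqrt\Gamma$ and has variance at most $C/L$. Now use $e^x\le1+x+Cx^2$ for bounded $x$.

(c) The first claim is the Chernoff bound from (b) with $s=\pm\sqrt\Gamma$. For the second, at least $L/2$ sensors are unaffected. Condition on the others and apply the Berry–Esseen theorem to $Z^\circ$, using $\operatorname{Var}_gh\ge\chi^2/2$ and $\mathbb E_g|h|^3\le C$. Clipping adds at most $\zeta\le L^{-1/2}$.

(d) For some $c\in(0,1)$, the event $u>c$ has positive probability under $g$. Also $\mathbb E_gh\le0$. Hence $Z^\circ\ge c\sqrt L/\chi\ge\Gamma$ with positive probability.

It follows that the first time $\tau_x\ge1$ with $Y>x$ has a geometric tail for every $x\in[-B,B)$. Its mean is nondecreasing and right-continuous in $x$. The left limit at $x$ is the mean of the rule that stops when $Y\ge x$, and at $x=-B$ that rule has mean $1$. The coin interpolates continuously between the two rules. So it suffices to show that $\mathbb E_\infty\tau_x\ge\gamma$ at $x=C_1\sqrt\Gamma$.

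By (b) with $s=\pm\sqrt\Gamma$, we can choose $C_1$ such that, for any sizes and any $k$,

$$\mathbb P\big(\pm(U^\circ-\mathbb EU^\circ)\ge C_1\sqrt\Gamma\big)\le e^{-\Gamma}. \tag{2}$$

Since $Y[k]\le U$, a union bound gives $\mathbb P_\infty(\tau_x\le2\gamma)\le2\gamma(e^{-\Gamma}+\zeta)\le4/L\le1/2$. Hence $\mathbb E_\infty\tau_x\ge\gamma$.

(e) Choose $C_2$ such that $\beta(n_0)/2\ge2C_1\sqrt\Gamma+1$. By monotonicity we may replace $m_k$ by $n_0$ and all earlier sizes by $0$. Outside an event of probability $k\zeta\le ke^{-\Gamma}$, no clipping occurs and $Y[k]\ge U^\circ-1$. Then $Y[k]\le b$ forces $U^\circ-\mathbb EU^\circ\le-C_1\sqrt\Gamma$, and (2) applies. ∎

**Proof of Lemma 3.** Let $H(P,P')$ be the $L^2$ distance between the square roots of two densities. We use three standard facts: $H^2$ is at most the chi-square divergence, $H^2$ is subadditive over products, and the $L^1$ distance is at most $2H$. Define

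$$\pi_p=(1-p)g+pf,\qquad p_j=m_j/L,\qquad s_j=\theta a^{k-j}/(\chi\sqrt L).$$

Both $p_j$ and $s_j$ are at most $C/K$, which is small for large $L$.

*Step 1: from $\overline p_m$ to $\pi_p^{\otimes L}$, where $p=m/L$.* Let $v=(f-g)/\pi_p$. Under $\pi_p$, it has mean zero and variance $\kappa\le\chi^2/(1-p)$. For a uniformly random set $S$ of size $m$, put $\omega_\ell=\mathbf 1\{\ell\in S\}-p$. Then

$$\frac{\overline p_m}{\pi_p^{\otimes L}}=\mathbb E_S\prod_{\ell=1}^L\big(1+\omega_\ell\,v(X_\ell)\big).$$

Let $e_i$ be the $i$th elementary symmetric polynomial of $(\omega_\ell)$, which does not depend on $S$. By symmetry, a product of $i$ distinct $\omega_\ell$ has mean $e_i/\binom Li$. By orthogonality, the chi-square divergence is therefore $\sum_{i\ge1}\kappa^ie_i^2/\binom Li$.

We have $e_1=\sum\omega_\ell=0$ and $\sum\omega_\ell^2=V\triangleq Lp(1-p)$. For complex $z$, it follows that

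$$\Big|\prod_\ell(1+z\omega_\ell)\Big|^2=\prod_\ell\big(1+2\omega_\ell\operatorname{Re}z+\omega_\ell^2|z|^2\big)\le e^{V|z|^2}.$$

Cauchy's estimate on the circle $|z|^2=i/V$ gives $e_i^2\le(eV/i)^i$. Since $\binom Li\ge(L/i)^i$, the divergence is at most $\sum_{i\ge2}(ep\chi^2)^i\le Cp^2$. Summed over ages, the squared Hellinger distance is at most $C\sum_jp_j^2\le C(\Gamma+k\delta^2)/L$.

*Step 2: from $\pi_{p_j}$ to $\pi_{s_j}$.* The chi-square divergence is at most $2\chi^2(p_j-s_j)^2$. Summed over sensors and ages, this is at most $2k\delta^2$.

*Step 3: from $\pi_s$ to the tilted density $g\,e^{sh}/\mathbb E_ge^{sh}$, for $s=s_j$.* Write $e^{sh}=1+su+W$. We have $|sh|\le C$, $|h|\le|u|$ and $0\le u-h\le u^2/K$. Hence

$$|W|\le Cs^2u^2+su^2/K\le Csu^2/K.$$

By the fourth moment assumption, $\|W\|_2\le Cs/K$ under $g$. Moreover,

$$\frac{e^{sh}}{\mathbb E_ge^{sh}}-(1+su)=\frac{W-(1+su)\,\mathbb E_gW}{\mathbb E_ge^{sh}}.$$

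Both $\mathbb E_ge^{sh}$ and $1+su$ are at least $1/2$, so the chi-square divergence from $\pi_s$ is at most $Cs^2/K^2$. Summed over sensors and ages, this is at most $C\theta^2/K^2\le C\Gamma^2/L$.

The product of the tilted densities has likelihood ratio $\varphi(U^\circ)$ with respect to $\mathbb P_\infty$. The triangle inequality for $H$ now gives the bound for $U^\circ$.

*Step 4: clipping.* Jensen's inequality gives $\mathbb E_\infty e^{\theta U^\circ}\ge1$, so $\varphi(y)\le e^{\theta y}$. For $s\ge0$, we have $e^{sZ}\le e^{sZ^\circ}+\mathbf 1\{Z\ne Z^\circ\}$. By Lemma 4(b) and (c), both $\mathbb E_\infty e^{2\theta U^\circ}$ and $\mathbb E_\infty e^{2\theta U}$ are thus at most $e^{C\Gamma}$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\infty|\varphi(U)-\varphi(U^\circ)|\le e^{C\Gamma}(k\zeta)^{1/2}\le L^{-1/2}.\qquad∎$$

**Proof of Theorem 2.** We drop $\mathbf m$ from the notation. We may assume that $\mathbb E_\infty\tau<\infty$ and that $\varepsilon_k$ is below a small constant, since otherwise the claims are trivial. In particular, $k\le\sqrt L$. Telescoping gives, for $0\le j\le k$,

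$$|m_ka^{k-j}-m_j|=\Big|\sum_{i=j+1}^ka^{i-j}(m_i-rm_{i-1})\Big|\le\frac{D_k}{r-1}. \tag{3}$$

Suppose first that $m_k\ge n_0$. Then (3) with $j=0$ gives $a^kB\le C\Gamma D_k/\sqrt L\le1$. By Lemma 4(e), $Q_k(\tau_E)\le2k/\gamma$, which proves all the claims in this case.

Now let $m_k<n_0$. Put

$$\theta=\beta(m_k)\le C\sqrt\Gamma,\qquad\delta=\frac{\chi D_k}{(r-1)\sqrt L}.$$

By (3), Lemma 3 applies with error at most $C\varepsilon_k$, and $\theta a^k\le\delta\le1/\Gamma$.

*Step 1: $\tau_E$ nearly minimizes $\overline Q_k$.* Let $\Lambda_\nu$ and $U_\nu$ be $\Lambda$ and $U$ computed from the samples at times $\nu+1,\dots,\nu+k$. Under $\mathbb P_\infty$ they are independent of $\mathcal F_\nu$. We have

$$Y[\nu+k]=a^kY[\nu]+U_\nu,\qquad|\theta a^kY[\nu]|\le\delta B\le C\varepsilon_k.$$

Lemma 3 gives $\mathbb E_\infty\varphi(U)\le C$, and hence also

$$\mathbb E_\infty\big[\,|\Lambda_\nu-\varphi(Y[\nu+k])|\ \big|\ \mathcal F_\nu\big]\le C\varepsilon_k .$$

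Now $\overline{\mathbb P}_\nu(\tau>\nu+k)=\mathbb E_\infty[\Lambda_\nu;\tau>\nu+k]$, and $\{\tau>\nu+k\}\subset\{\tau>\nu\}\in\mathcal F_\nu$. Summing over $\nu$ gives

$$\Big|\overline Q_k(\tau)-\frac1{\mathbb E_\infty\tau}\,\mathbb E_\infty\sum_{k\le t<\tau}\varphi(Y[t])\Big|\le C\varepsilon_k. \tag{4}$$

Since $Y$ starts from its lowest state, it is stochastically increasing in time. So for $t<k$,

$$\mathbb E_\infty\varphi(Y[t])\le\mathbb E_\infty\varphi(Y[k])\le\mathbb E_\infty\varphi(U)\le C.$$

Extending the sum in (4) to $0\le t<\tau$ therefore costs at most $Ck/\gamma$. Apply the extended bound to both $\tau$ and $\tau_E$. Lemma 2, whose hypotheses hold by Lemma 4(d), then gives

$$\overline Q_k(\tau_E)\le\overline Q_k(\tau)+C\varepsilon_k .$$

*Step 2: $Q_k(\tau_E)$ is close to $\overline Q_k(\tau_E)$.* Define the probability measure

$$\mu(dy)=\gamma^{-1}\sum_{\nu\ge0}\mathbb P_\infty(\tau_E>\nu,\ Y[\nu]\in dy).$$

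Run two copies of the test on the same post-change data and coins. Start the first from $-B$ and the second from an independent state with law $\mu$. Let $\tau'\ge\tau''$ be their alarm times. By Lemma 4(a) and the Markov property,

$$Q_k(\tau_E)-\overline Q_k(\tau_E)=\mathbb P(\tau''\le k<\tau').$$

Let $j_0$ be the largest $j\in\{0,\dots,k\}$ with $\theta a^{k-j}\le1/\Gamma$. If $j_0\ge1$, apply Lemma 3 at age $j_0$ with parameter $\theta a^{k-j_0}$. The approximating likelihood ratio is bounded by $e^{B/\Gamma}=e^{1/(1-a)}$, so

$$\mathbb P(\tau''\le j_0)\le C\,\mathbb P_\infty(\tau''\le j_0)+C\varepsilon_k .$$

By the definition of $\mu$,

$$\mathbb P_\infty(\tau''\le j_0)=\gamma^{-1}\sum_{\nu\ge0}\mathbb P_\infty(\nu<\tau_E\le\nu+j_0)\le j_0/\gamma .$$

For $j_0<j\le k$, we have $a^j<\Gamma\theta a^k\le\Gamma\delta$. At time $j$, the two copies thus differ by at most $2Ba^j\le C\Gamma^2D_k/\sqrt L$. On $\{\tau''=j,\ \tau'>k\}$, the threshold lies between them. This confines $Z[j]$ to an interval of at most that length, determined by the past. By Lemma 4(c), the event has probability at most $C\Gamma^2D_k/\sqrt L$.

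Summing over $j$ gives $Q_k(\tau_E)\le\overline Q_k(\tau_E)+C\varepsilon_k$. Step 1 and Lemma 1 complete the proof. ∎

**Proof of Theorem 3.** i) We construct a least favorable curve. Let $x_0=n$, and let $x_{i+1}=\lceil(x_i-m)/r\rceil$ as long as $x_i>m$. Let $k-1$ be the first index with $x_{k-1}\le m$. Since $x_{i+1}\le\min\{x_i-1,\ ax_i+1\}$, we have $k\le C\log L$.

Define $m_j^*=x_{k-j}$ for $1\le j\le k$, and $m_j^*=n$ afterwards. This curve belongs to $\mathcal G(r,m)$, first reaches $n$ at age $k$, and has $D_k\le\max\{m,r\}$.

Suppose that another curve in $\mathcal G(r,m)$ first reaches $n$ at age $k'$. By induction, $m_{k'-i}\ge x_i\ge1$ for $0\le i<k$, and in particular $k'\ge k$. Conditioning on the state at age $k'-k$ and using Lemma 4(a), we obtain

$$R_n(\tau_E)=Q_k(\tau_E;\mathbf m^*).$$

Since $R_n(\tau)\ge Q_k(\tau;\mathbf m^*)$ for every $\tau$, Theorem 2 gives the claim.

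ii) Let $T$ be the first age with $m_T\ge n_0$. Let $w\le C\log\Gamma$ be the smallest integer with $a^wB\le1$. The curve is nondecreasing. So by Lemma 4(a) and (e), each block of $w$ steps after age $T$ contains an alarm with conditional probability at least $1/2$. Therefore

$$\sum_{k\ge0}Q_k(\tau_E;\mathbf m)\le\sum_{k<T}Q_k(\tau_E;\mathbf m)+2w\,Q_T(\tau_E;\mathbf m). \tag{5}$$

Theorem 2 and Lemma 1 now give, for every $\tau\in\mathcal C_\gamma$,

$$\mathrm{WADD}_{\mathbf m}(\tau_E)\le\mathrm{WADD}_{\mathbf m}(\tau)+C\,\mathbb E[(T+w)\,\varepsilon_T]. \tag{6}$$

This argument also applies to a random nondecreasing curve, by conditioning on it. Since $n\ge rn_0$, capping the curve at $n$ does not increase $D_T$. For geometric growth, $T\le C\log L$ and $D_T\le\max\{m,r\}$, which proves ii).

iii) Let $\rho=\mathbb E[1/\xi]<1$. By convexity, $\mathbb E[1/G_{j+1}\mid G_j]\le\rho/G_j$. Markov's inequality gives $\mathbb P(T>k)\le n_0\rho^{k-1}$. Hence $\mathbb ET\le C\log L$ and $\mathbb ET^4\le C\log^4L$.

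For $j\ge2$, the event $\{T\ge j\}$ equals $\{G_{j-1}<n_0\}$. So

$$\mathbb ED_T^2\le m^2+\mathbb E\sum_{j=2}^T(G_j-rG_{j-1})^2\le m^2+\operatorname{Var}(\xi)\,n_0\,\mathbb ET\le m^2+C\Gamma^2\sqrt L .$$

Applying the Cauchy–Schwarz inequality in (6) gives the claim. ∎

**Proof of Theorem 4.** The third absolute moments of the summands of $Z^\circ$ add up to $O(L^{-1/2})$. Taylor expansion therefore sharpens Lemma 4(b). Uniformly over $|s|\le A\sqrt\Gamma$ and over sizes $m'$ with $\beta(m')\le A\sqrt\Gamma$,

$$\mathbb E_{(m')}Z^\circ=(1+o(1))\beta(m'),\qquad\log\mathbb E_{(m')}e^{s(Z^\circ-\mathbb E_{(m')}Z^\circ)}=(1+o(1))\,s^2/2. \tag{7}$$

Put $\sigma^2=1/(1-a^2)$ and $x_\gamma=\sigma\sqrt{2\log\gamma}$. Then $\beta(n^*)\sigma^2=x_\gamma$ and $\beta(n^*)^2\sigma^2/2=\log\gamma$. We use the curve $\mathbf m^*$ and the age $k$ from the proof of Theorem 3 i). Here $D_k=O(1)$, $k\to\infty$ and $k=O(\log L)$.

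*Upper bound.* By (7) and the Chernoff bound, $\mathbb P_\infty(U^\circ>(1+\eta/2)x_\gamma)=o(1/\gamma)$, uniformly in the number of terms. The argument for Lemma 4(d) then gives $b\le(1+\eta/2)x_\gamma$ for large $L$.

Let $n=\lceil(1+\eta)n^*\rceil$. By (3), $a^kB\to0$, and by Lemma 4(c) clipping has vanishing probability. By (3) and (7), $U^\circ$ has post-change mean $(1+\eta+o(1))x_\gamma$, and its variance is bounded. Chebyshev's inequality gives $R_n(\tau_E)\le\mathbb P_0(Y[k]\le b)\to0$.

*Lower bound.* Let $n=\lfloor(1-\eta)n^*\rfloor$, $\theta=\beta(n)$ and $M=\gamma^{1-\eta}$. For $\tau\in\mathcal C_\gamma$ with finite mean, the inequality $\Lambda_\nu\le M+(\Lambda_\nu-M)^+$ gives

$$1-\overline Q_k(\tau;\mathbf m^*)=\frac{\sum_\nu\mathbb E_\infty[\Lambda_\nu;\ \nu<\tau\le\nu+k]}{\mathbb E_\infty\tau}\le\frac{Mk}\gamma+\mathbb E_\infty(\Lambda-M)^+ .$$

The first term tends to zero because $\log\gamma/\log\log L\to\infty$. By Lemma 3 and (7), the second is at most

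$$o(1)+M^{-\eta}\,\mathbb E_\infty\varphi(U^\circ)^{1+\eta}=o(1)+\gamma^{-\eta(1-\eta)+\eta(1+\eta)(1-\eta)^2+o(1)} .$$

The exponent equals $-\eta^3(1-\eta)+o(1)$, so this also tends to zero. Both bounds are uniform in $\tau$, and Lemma 1 completes the proof. ∎

**Proof of Proposition 1.** For some $c\in(0,1)$, the event $f/g\le1-c$ has positive probability under $g$. Consider the pre-change history in which it holds for every observation up to time $\nu$. By induction on $t\le\nu$,

$$\Omega^{(i)}[t]\le\max\{t\log(1-c),\,-(i-1)\}.$$

So no alarm occurs, and for large $\nu$ we have $\Omega^{(i)}[\nu]\le-(i-1)$ for all $i\ge1$.

Let $\overline u[t]$ be the average of $u(X_\ell[t])$ over the sensors, and let $N_k=\sum_{j=1}^k(\overline u[\nu+j])^+$. Maclaurin's inequality gives

$$\overline p_{m'}(\mathbf X[t])/\overline p_0(\mathbf X[t])\le(1+\overline u[t])^{m'}.$$

A second induction then yields

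$$\Omega^{(i)}[\nu+k]\le(m+i-1)N_k-(i-1)=mN_k-(i-1)(1-N_k).$$

If $N_k<1$, this bound is below $m\le b_W$ at every age up to $k$, so there is no alarm. Finally, $\overline u[\nu+j]$ has mean $m_j\chi^2/L$ and variance at most $C/L$. Thus

$$\mathbb P(N_k\ge1)\le\mathbb EN_k\le C\sum_{j=1}^k\big(m_j/L+L^{-1/2}\big).\qquad∎$$
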